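# A Short Analysis of Alternating Minimization for Regression with Vector-valued Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the outputs of a regression problem have correlated noise of unknown covariance, one can alternate between estimating that covariance and solving a weighted least squares problem. Jain and Tewari analyzed this procedure in the pooled model with Gaussian noise, a sub-Gaussian design and fresh samples at every step. They showed that its error falls geometrically to a level governed by the true noise covariance. We give a short proof of their theorem in the same setting. It uses one concentration lemma twice, which we also prove, and one orthogonal projection. It improves their rate $d\log n/n$ to $(d+\log n)/n$, for $d$ parameters and batches of size $n$.

Our statement corrects two points. The batch size scales as $K^2\log K$ in the sub-Gaussian norm $K$, and the geometric term carries the initial error. Examples show that both corrections are necessary.

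## 1 Introduction

In the pooled model, a single vector $\mathbf w_*\in\mathbb R^d$ generates $m$ outputs at a time, and the noise in these outputs has covariance $\Sigma_*$. If $\Sigma_*$ were known, we would whiten the data and run least squares. Since it is not, a natural method is alternating minimization (AltMin): estimate $\Sigma_*$ from the current residuals, refit the coefficients, and repeat.

Jain and Tewari [1, Theorem 2] gave a finite-sample guarantee for AltMin with fresh samples. Their proof, in the supplement of [1], has three parts:

- It compares the estimated covariance with an intermediate random matrix (Lemma 16).
- It develops a general bound for weighted estimators (Theorem 15), using concentration of the design under the estimated weights (Lemmas 10 and 14) and two Gaussian estimates (Lemmas 12 and 13).
- It passes between three weighted norms, using design concentration once more (displays (23)–(26)).

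Later work has concentrated on extensions. Chen and Banerjee [2] treat structured parameters through the generalized Dantzig selector. They remove the factor $\log n$, under further conditions on the spectra of the design and the noise. In [3] they use generic chaining to dispense with fresh samples. Ha and Barber [4] develop a local convergence theory for alternating methods and apply it to multitask regression.

Our aim is a simpler proof of the original theorem. It rests on two observations, both made in coordinates where $\Sigma_*=I$.

1. **A fresh residual is itself a sub-Gaussian vector.** Its second moment lies between $I$ and $(1+R)I$, where $R$ is the current prediction error. Ordinary covariance concentration therefore shows that the estimated covariance has condition number at most $3(1+R)$, however large $R$ is.
2. **Weighted least squares is a projection.** Its error on the sample is at most this condition number times the squared norm of a $d$-dimensional Gaussian vector with covariance at most $I$.

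Together these give the contraction. The intermediate matrix, the general theorem on weighted estimators and the conversions between norms are no longer needed. Neither is any concentration of the design under the estimated weights.

Several ingredients come from earlier work. The induction on the whitened prediction error, and the form of the recursion, are from [1]. The closest precedent for the first observation is [2, Theorem 2], which bounds the same extreme eigenvalues with a sample size that grows with the current error. The principle behind the second observation is classical, and is usually expressed through Kantorovich-type inequalities [5, 6]. Our concentration lemma is the standard net argument [7], combined with a moment bound of Jeong, Li, Plan and Yılmaz [8].

**Notation.** We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|Q\|_{L^q}=(\mathbb E|Q|^q)^{1/q}$, and $\preceq$ for the positive semidefinite order. The $j$-th row of $A$ is $A^j$. The symbols $C,C',C_0,c$ denote positive universal constants.

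## 2 AltMin in the Pooled Model

The data are i.i.d. copies of a pair $(X,\mathbf y)$ with $X\in\mathbb R^{m\times d}$ and
$$
\mathbf y=X\mathbf w_*+\boldsymbol\eta,\qquad \boldsymbol\eta\sim\mathcal N(0,\Sigma_*),\qquad \Sigma_*\succ0,
$$
where $\boldsymbol\eta$ is independent of $X$.

> **Algorithm 1** (AltMin with fresh samples [1]).
> Split $2nT$ samples, independently of their values, into batches $\mathcal D_t^\Sigma,\mathcal D_t^{\mathbf w}$ of size $n$, for $0\le t<T$. Set $\mathbf w_0=0$. For $t=0,\dots,T-1$, compute
> $$\widehat\Sigma_t=\frac1n\sum_{i\in\mathcal D_t^\Sigma}(\mathbf y_i-X_i\mathbf w_t)(\mathbf y_i-X_i\mathbf w_t)^T,$$
> $$\mathbf w_{t+1}=\arg\min_{\mathbf w}\sum_{i\in\mathcal D_t^{\mathbf w}}\big\|\widehat\Sigma_t^{-1/2}(\mathbf y_i-X_i\mathbf w)\big\|_2^2 .$$
> Return $\mathbf w_T$.

If $\widehat\Sigma_t$ is singular or the minimizer is not unique, any measurable rule may be used. Neither happens on the events considered in the proof of Theorem 2.

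**Definition 1.** Let $K\ge1$. A random matrix $A$ is *$K$-sub-Gaussian* if, for all fixed vectors $\mathbf u,\mathbf v$ and all $q\ge1$,
$$
\|\mathbf u^TA\mathbf v\|_{L^q}\le K\sqrt q\,\|\mathbf u^TA\mathbf v\|_{L^2}<\infty .
$$
We set $L=K^2(1+\log K)$.

This covers the hypothesis of [1]. There, each $\Sigma_{X\mathbf u}=\mathbb E[X^T\mathbf u\mathbf u^TX]$ with $\mathbf u\ne0$ must be invertible, and $\|X\|_{\psi_2}$ is the supremum of $q^{-1/2}\|\mathbf u^TX\Sigma_{X\mathbf u}^{-1/2}\mathbf v\|_{L^q}$ over $q\ge1$ and unit vectors $\mathbf u,\mathbf v$. Such an $X$ is $K$-sub-Gaussian with $K=\max(1,\|X\|_{\psi_2})$, and it satisfies $\mathbb E[X^TX]\succ0$.

Let $\Sigma_X=\mathbb E[X^TX]$. Let $\lambda^*_{\min}$ and $\lambda^*_{\max}$ be the extreme eigenvalues of
$$
\Sigma_{X*}=\mathbb E\big[\Sigma_X^{-1/2}X^T\Sigma_*^{-1}X\Sigma_X^{-1/2}\big].
$$
Below, $\mathbb E_X$ averages over a fresh copy of $X$ only.

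**Theorem 2 (Pooled model).** *Let $X$ be $K$-sub-Gaussian with $\Sigma_X\succ0$. Let $\delta\in(0,1)$ and $n\ge CL\,(m+d+\log(1/\delta))$. Then*
$$
\rho:=\frac{24\,(d+\log(3/\delta))}{n}\le\frac12,
$$
*and with probability at least $1-T\delta$ the output of Algorithm 1 satisfies*
$$
\mathbb E_X\|X(\mathbf w_T-\mathbf w_*)\|_2^2\le\frac{2\rho}{\lambda^*_{\min}}+\frac{\lambda^*_{\max}}{\lambda^*_{\min}}\,\rho^T\,\mathbb E_X\|X\mathbf w_*\|_2^2. \tag{1}
$$
*In particular, if $n\ge C'L\,(m+d+\log L)$, then with probability at least $1-T/n^{10}$,*
$$
\mathbb E_X\|X(\mathbf w_T-\mathbf w_*)\|_2^2\le\frac{C'd\log n}{n}\cdot\frac1{\lambda^*_{\min}}+\frac{\lambda^*_{\max}}{\lambda^*_{\min}}\,2^{-T}\,\mathbb E_X\|X\mathbf w_*\|_2^2. \tag{2}
$$

**Remarks.** Inequality (2) is Theorem 2 of [1], in the form that the recursion in its supplement produces. For fixed $K$, it requires only $n\gtrsim m+d$. Inequality (1) is stronger. At $\delta=n^{-10}$, it replaces $d\log n$ by $d+\log n$, and the contraction factor $1/2$ by $O((d+\log n)/n)$.

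Our statement differs from the text of [1] in two places. First, [1] writes the sample size as linear in $\|X\|_{\psi_2}$ (see its Lemma 10 and Theorem 15). Second, it writes the geometric term without the initial error (see its Corollary 19), which amounts to normalizing $\mathbb E_X\|X\mathbf w_*\|_2^2\le1$. Read literally, with universal constants and no normalization, that version is false, as Section 2.1 shows.

The theorem follows from a one-step bound on the whitened error
$$
R(\mathbf w)=\mathbb E_X\big\|\Sigma_*^{-1/2}X(\mathbf w-\mathbf w_*)\big\|_2^2 .
$$

**Lemma 3.** *Under the hypotheses for (1), for each $t<T$ and conditionally on $\mathbf w_t$, with probability at least $1-\delta$,*
$$
R(\mathbf w_{t+1})\le\rho\,\big(1+R(\mathbf w_t)\big).
$$

Appendices A and B contain the complete proof.

### 2.1 Necessity of the Two Corrections

The following examples play no part in the proof of Theorem 2. They are verified in Appendix C.

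**Claim 4 (Sub-Gaussian norm).** *Let $m=d=T=1$. There are designs with $\Sigma_X=1$ and arbitrarily large $K=\|X\|_{\psi_2}$ that have the following property. For every $n$ and every $\Sigma_*>0$, one of $w_*=\pm1$ gives $\mathbb E_X|X(w_1-w_*)|^2\ge1$ with probability at least $\frac12e^{-n/L}$.*

In this example, the right side of (2) tends to $1/2$ as $\Sigma_*\to0$. A bound of that form with failure probability $\delta$ therefore requires $n\ge L\log(1/(2\delta))$. So the factor $L$ in Theorem 2 cannot be replaced by a function of $K$ of smaller order.

**Claim 5 (Initial error).** *Let $m=2$, $d=T=1$ and $\Sigma_*=I$, and fix $n\ge2$. There is a family of Gaussian designs and coefficients $w_*$, all with $K=\lambda^*_{\min}=\lambda^*_{\max}=1$, along which $\mathbb E_X\|X(w_1-w_*)\|_2^2\to\infty$ in probability.*

Hence the factor $\mathbb E_X\|X\mathbf w_*\|_2^2$ cannot be deleted from (2).

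## A Technical Lemma

We quote one elementary fact [7, Lemmas 5.2 and 5.4]. There is a set $\mathcal V$ of at most $9^p$ unit vectors in $\mathbb R^p$ such that every symmetric $p\times p$ matrix $M$ satisfies $\|M\|_2\le2\max_{\mathbf v\in\mathcal V}|\mathbf v^TM\mathbf v|$.

**Lemma 6.** *Let $A_1,\dots,A_n$ be i.i.d. copies of a $K$-sub-Gaussian matrix $A$ with $p$ columns, and suppose $H=\mathbb E[A^TA]\succ0$. If $\delta\in(0,1)$ and $n\ge C_0L\,(p+\log(1/\delta))$, then with probability at least $1-\delta$,*
$$
\tfrac12H\preceq\frac1n\sum_{i=1}^nA_i^TA_i\preceq\tfrac32H .
$$

*Proof.* Replacing $A$ by $AH^{-1/2}$, we may assume $H=I$. Fix a unit vector $\mathbf v$ and put $\xi=\|A\mathbf v\|_2^2$. Then $\mathbb E\xi=1$, and for $q\ge 1$,
$$
\|\xi\|_{L^q}\le\sum_j\|A^j\mathbf v\|_{L^{2q}}^2\le2qK^2 .
$$

We next derive the moment bound of [8, Lemma 2.1]. Let $s=1+\log K$, so that $L=sK^2$. For an integer $k\ge2$, let $q=1+(k-1)s\le ks$. Then
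$$
\mathbb E\xi^k\overset{\zeta_1}{\le}(\mathbb E\xi^q)^{1/s}\le(2kL)^{k-1+1/s}\overset{\zeta_2}{\le}e^3\,k!\,(2e)^kL^{k-1}.
$$
Here $\zeta_1$ is Jensen's inequality for $\xi^{k-1}$ under the probability measure $\xi\,d\mathbb P$. The step $\zeta_2$ uses $L\le K^3\le e^{3s}$ and $k^k\le e^kk!$.

Summing the exponential series gives $\mathbb Ee^{\lambda\xi}\le\exp(\lambda+8e^5L\lambda^2)$ for $|\lambda|\le1/(4eL)$. Chernoff's bound with $\lambda=\pm1/(64e^5L)$ then yields
$$
\mathbb P\Big(\Big|\frac1n\sum_i\|A_i\mathbf v\|_2^2-1\Big|>\frac14\Big)\le2e^{-cn/L}.
$$
By a union bound over $\mathcal V$, we have $\|\frac1n\sum_iA_i^TA_i-I\|_2\le\frac12$ except with probability $2\cdot9^pe^{-cn/L}$. This is at most $\delta$ when $C_0=3/c$. $\square$

## B Proofs of Claims from Section 2

*Proof of Theorem 2.* The hypothesis on $n$ gives $\rho\le1/2$ when $C$ is large enough. By Lemma 3 and a union bound over $t$, with probability at least $1-T\delta$,
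$$
R(\mathbf w_T)\le\rho+\dots+\rho^T+\rho^TR(0)\le2\rho+\rho^TR(0).
$$
By the definition of $\Sigma_{X*}$, for every $\mathbf w$,
$$
\lambda^*_{\min}\,\mathbb E_X\|X(\mathbf w-\mathbf w_*)\|_2^2\le R(\mathbf w)\le\lambda^*_{\max}\,\mathbb E_X\|X(\mathbf w-\mathbf w_*)\|_2^2 .
$$
This proves (1).

For (2), take $\delta=n^{-10}$. Since $\log n\le n/a+\log a$ with $a=20CL$, the condition $n\ge C'L(m+d+\log L)$ implies $n\ge CL(m+d+10\log n)$ when $C'$ is large enough. $\square$

*Proof of Lemma 3.* Multiplying every $X_i$ and $\mathbf y_i$ by $\Sigma_*^{-1/2}$ leaves the least squares objectives, the constant $K$ and the function $R$ unchanged. So assume $\Sigma_*=I$. Condition on $\mathbf w_t$, which is independent of both batches at step $t$. Write $\mathbf h=\mathbf w_t-\mathbf w_*$ and $R=R(\mathbf w_t)$.

**Covariance step.** The residuals in $\mathcal D_t^\Sigma$ are i.i.d. copies of $\mathbf z=\boldsymbol\eta-X\mathbf h$. For a unit vector $\mathbf u$, let $b=\|\mathbf u^TX\mathbf h\|_{L^2}$, so that $b^2\le R$. Since $\mathbf u^T\boldsymbol\eta$ is standard normal and independent of $X$,
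$$
\mathbb E(\mathbf u^T\mathbf z)^2=1+b^2,\qquad
\|\mathbf u^T\mathbf z\|_{L^q}\le\sqrt q\,(1+Kb)\le\sqrt2K\sqrt q\,\sqrt{1+b^2}.
$$
Thus $I\preceq\mathbb E[\mathbf z\mathbf z^T]\preceq(1+R)I$, and the $1\times m$ matrix $\mathbf z^T$ is $\sqrt2K$-sub-Gaussian. Replacing $K$ by $\sqrt2K$ at most triples $L$. So by Lemma 6, with probability at least $1-\delta/3$,
$$
\tfrac12I\preceq\widehat\Sigma_t\preceq\tfrac32(1+R)I. \tag{3}
$$

**Least squares step.** Stack the designs of $\mathcal D_t^{\mathbf w}$ into $\overline X\in\mathbb R^{nm\times d}$, and their noise vectors into $\overline{\boldsymbol\eta}\sim\mathcal N(0,I_{nm})$. By Lemma 6 again, with probability at least $1-\delta/3$,
$$
\|\overline X(\mathbf w-\mathbf w_*)\|_2^2\ge\tfrac n2R(\mathbf w)\quad\text{for all }\mathbf w. \tag{4}
$$

Condition on $\widehat\Sigma_t$ and $\overline X$ satisfying (3) and (4). The vector $\overline{\boldsymbol\eta}$ is independent of both. Let $D=I_n\otimes\widehat\Sigma_t^{-1/2}$, and let $\Pi$ be the orthogonal projection onto the column space of $D\overline X$. Since $\mathbf w_{t+1}$ minimizes $\|D\overline X(\mathbf w-\mathbf w_*)-D\overline{\boldsymbol\eta}\|_2$,
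$$
D\overline X(\mathbf w_{t+1}-\mathbf w_*)=\Pi D\overline{\boldsymbol\eta}=:\mathbf g .
$$

The vector $\mathbf g$ is a centered Gaussian. By (3), its covariance satisfies $\Pi D^2\Pi\preceq2\Pi$, and $\Pi$ has rank $d$. Hence $\mathbb E\exp(\|\mathbf g\|_2^2/8)\le2^{d/2}$. By Markov's inequality, $\|\mathbf g\|_2^2\le8(d+\log(3/\delta))=\rho n/3$ with probability at least $1-\delta/3$. On this event,
$$
R(\mathbf w_{t+1})\overset{\zeta_1}{\le}\frac2n\|\overline X(\mathbf w_{t+1}-\mathbf w_*)\|_2^2\overset{\zeta_2}{\le}\frac{3(1+R)}{n}\|\mathbf g\|_2^2\le\rho\,(1+R),
$$
where $\zeta_1$ is (4) and $\zeta_2$ is the upper bound in (3). The three failure probabilities sum to at most $\delta$. $\square$

## C Proofs of Claims from Section 2.1

*Proof of Claim 4.* We use a scaled Bernoulli design, as in the lower bound of [8]. Let $X=\pm p^{-1/2}$ with probability $p/2$ each, and $X=0$ otherwise. Put $\ell=\log(1/p)$.

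For small $p$, the quantity $q^{-1/2}\|X\|_{L^q}=q^{-1/2}p^{1/q-1/2}$ is largest at $q=2\ell$. Therefore $K^2=1/(2ep\ell)$, and $L\sim1/(4ep)$ as $p\to0$. So for small $p$, all $2n$ designs vanish with probability
$$
(1-p)^{2n}\ge e^{-4pn}\ge e^{-n/L}.
$$
On that event, the data are the same for $w_*=1$ and $w_*=-1$. Any output is at distance at least $1$ from one of these two values. Hence one of them incurs error at least $1$ with at least half of the probability above. $\square$

*Proof of Claim 5.* Let $X=B\mathbf g$ with $\mathbf g\sim\mathcal N(0,I_2)$ and $B=\operatorname{diag}(1,\varepsilon)$, and let $w_*=\varepsilon^{-2}$. The design is Gaussian and $\Sigma_*=I$, so $K=\lambda^*_{\min}=\lambda^*_{\max}=1$. Use the same $\mathbf g_i,\boldsymbol\eta_i$ for every $\varepsilon$, and let $\varepsilon\to0$.

The initial residuals are $\varepsilon^{-2}B(\mathbf g_i+\varepsilon^2B^{-1}\boldsymbol\eta_i)$. Therefore $\widehat\Sigma_0=\varepsilon^{-4}BM_\varepsilon B$, where almost surely
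$$
M_\varepsilon\to M=\frac1n\sum_{i\in\mathcal D_0^\Sigma}\mathbf g_i\mathbf g_i^T\succ0 .
$$
With sums over $\mathcal D_0^{\mathbf w}$, the least squares step gives
$$
\varepsilon\,(w_1-w_*)=\frac{\sum_i\mathbf g_i^TM_\varepsilon^{-1}(\varepsilon B^{-1})\boldsymbol\eta_i}{\sum_i\mathbf g_i^TM_\varepsilon^{-1}\mathbf g_i}\longrightarrow\frac{\sum_i\mathbf g_i^TM^{-1}\operatorname{diag}(0,1)\,\boldsymbol\eta_i}{\sum_i\mathbf g_i^TM^{-1}\mathbf g_i}.
$$
Given all the $\mathbf g_i$, the limit is almost surely a nondegenerate Gaussian, so it is almost surely nonzero. Hence $\mathbb E_X\|X(w_1-w_*)\|_2^2=(1+\varepsilon^2)(w_1-w_*)^2\to\infty$ almost surely. $\square$
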